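\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\ws}{w^\star}
\newcommand{\wh}{\widehat w}

\title{The Quadratic Price of Implicit Regularization\\ for Group Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grouped linear networks were introduced so that gradient descent could exploit group sparsity and learn from fewer samples than diagonal networks. We show that they can need polynomially more. We first determine the implicit regularization of weight-normalized gradient descent with stable step sizes, at every depth and without incoherence assumptions. As the initialization vanishes, it becomes a greedy method that admits a group, permanently, once the group's accumulated correlation with the residual reaches a threshold. We then determine its sample complexity on Gaussian designs up to logarithms. For groups of size $d$ it is $d(\sum_k\sqrt{s_k})^2$, where $s_k$ counts the nonzero groups in the $k$-th dyadic band of magnitude. With $s$ nonzero groups this is linear in $s$ when the magnitudes are comparable, but $ds^2$ in the worst case, and no stopping rule avoids the loss. A diagonal network that ignores the groups needs only about $ds$ samples. The same results hold without normalization for two-layer grouped networks with $d\ge2$ trained by backward Euler steps, where the cause is the non-commutativity of the parameterization.
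\end{abstract}

\section{Introduction}

\textbf{Motivation.} Implicit regularization suggests that prior knowledge can be placed in an architecture instead of a penalty. For ordinary sparsity this costs nothing. From a vanishing initialization, gradient flow on a diagonal linear network finds the minimum $\ell_1$-norm interpolator \citep{woodworth}, so it inherits the optimal sample complexity of basis pursuit \citep{chou23}.

\citet{li23} took the step to structured sparsity. Their diagonally grouped linear network writes each group of coefficients as a shared magnitude times a direction. They proved that gradient descent with weight normalization recovers group-sparse signals, and argued that grouping reduces the number of samples. For $s$ nonzero groups with magnitude ratio $\kappa$, their theorem requires block coherence of order $1/(\kappa s)$. With $L$ Gaussian groups of size $d$, this means $n\gtrsim\kappa^2s^2(d+\log L)$ samples. Explicit group regularization needs only $n\gtrsim s(d+\log L)$ \citep{eldar}.

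\begin{table}[ht]
\centering\small
\begin{tabular}{l|l|l}
 & Method & Gaussian samples\\
\toprule
\citet{eldar} & Explicit $\ell_{2,1}$ norm & $s(d+\log L)$ suffice\\
\citet{woodworth,chou23} & Diagonal network & $sd\log L$ suffice\\
\citet{li23} & Grouped network & $\kappa^2s^2(d+\log L)$ suffice\\
Theorem~\ref{thm:upper} & Grouped network & $d\Gamma^2+s\log L$ suffice\\
Theorem~\ref{thm:lower} & Grouped network & $\min\{d\Gamma^2/\log^2n,\,dL\}$ are needed\\
\bottomrule
\end{tabular}
\caption{Sample sizes up to constants. Here $\Gamma=\sum_k\sqrt{s_k}$, so $s\le\Gamma^2\le s^2$. The last two rows concern vanishing initialization and stable step sizes.}
\end{table}

\textbf{Background.} Quadratic sample sizes are common in first analyses of nonconvex methods, and have often been removed later. They appear for diagonal networks in \citet{vaskevicius}, although the link with $\ell_1$ minimization gives linear bounds in the noiseless case \citep{chou23,matt}. \citet{stoger} removed a similar quadratic factor in matrix sensing.

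The analysis of diagonal networks rests on mirror descent, which applies to commuting parameterizations \citep{li22}. It also describes their trajectories from saddle to saddle \citep{berthier23,pesme,berthier26}. Weight normalization of a whole diagonal network preserves the bias towards small $\ell_1$ norm \citep{chou24}. However, \citet{li23} showed that the grouped parameterization does not commute and that its flow is not a mirror flow. In non-commuting models, greedy limits have been derived under assumptions on the trajectory \citep{li21} or proposed as an ansatz \citep{kunin}. These results leave the basic question about grouped networks open:

\begin{quote}
What estimator does a grouped network compute, and is its quadratic sample complexity real?
\end{quote}

\textbf{Our contributions.} We answer both parts in the limit of small initialization.

Theorem~\ref{thm:limit} identifies the estimator. Each group carries a clock whose speed is the norm of its gradient. When the clock reaches one, the group joins a least squares fit and never leaves. We call this \emph{cumulative pursuit}. It has the form of the ansatz of \citet{kunin}. We prove it for discrete algorithms with fixed step sizes, with no hypothesis on their trajectories.

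Our main result, Theorem~\ref{thm:lower}, shows that the quadratic sample complexity is real. If $L\ge s^2$ and $n\lesssim ds^2/\log^2(ds)$, there is a fixed signal for which, with high probability, the network interpolates noiseless Gaussian data while missing a true group at all times. Theorem~\ref{thm:upper} gives an upper bound that matches up to logarithms, for every way of dividing the $s$ groups into bands of magnitude.

\textbf{Our techniques.} A diagonal network responds to the signed integral of each partial derivative, so accidental correlations with successive residuals cancel. A grouped network responds to the integral of the gradient's \emph{norm}, so they add up. We derive this from two one-step identities and the decrease of the loss.

The lower bound faces two difficulties. Small true groups collect the same accidental correlations as false groups, which gives them a head start. Also, selecting some false groups does not prevent exact recovery, so we must follow the process until the selected groups span $\R^n$. We handle both with a potential function of the distances from the clocks to the threshold. Exchangeability forces this potential to fall steadily. Gaussian anti-concentration keeps the clocks from all gathering just below the threshold.

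\textbf{A remark on scope.} We let the initialization tend to zero with the data and step sizes fixed, whereas \citet{li23} give an explicit initialization. Our non-recovery theorem needs a direction step small enough to be a descent step. Theirs is larger, and they report oscillations. For their exact step size we prove a weaker negative result, Proposition~\ref{prop:one}.

\section{Setup}

\textbf{Notation.} We write $\norm{\cdot}$ for Euclidean and operator norms. The design is $X=[X_1,\dots,X_L]$ with $X_l\in\R^{n\times d}$, and $p=Ld$. For $A\subseteq[L]$, the matrix $X_A$ collects the blocks in $A$, and $P_A^\perp$ projects onto the orthogonal complement of its range. When $X_A$ has full column rank, $\wh^A$ is the least squares solution supported on $A$. In the main text, $c$ and $C$ are positive absolute constants.

\textbf{Observation model.} We observe $y=X\ws+\xi$, with the usual factor $n^{-1/2}$ absorbed into the data. Put
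\[
r(w)=y-Xw,\qquad \Loss(w)=\tfrac12\norm{r(w)}^2,\qquad g_l(w)=X_l^\top r(w).
\]
Let $S=\{l:\ws_l\ne0\}$, $s=|S|$ and $\ws_{\min}=\min_{l\in S}\norm{\ws_l}$. The following assumption is used only for the statistical results.

\begin{assumption}\label{as:gauss}
The signal $\ws$ is deterministic. The entries of $X$ are $N(0,1/n)$, those of $\xi$ are $N(0,\sigma^2/n)$, and all are independent. The ratio $q=n/d$ is an integer.
\end{assumption}

\begin{definition}
Sort the numbers $\norm{\ws_l}$, $l\in S$, into the dyadic bands $[2^i,2^{i+1})$. The \emph{profile} $(s_1,\dots,s_m)$ lists the sizes of the nonempty bands, from the largest magnitudes to the smallest. We set $\Gamma=\sum_{k=1}^m\sqrt{s_k}$.
\end{definition}

We have $s\le\Gamma^2\le sm\le s\min\{s,\,2+\log_2\kappa\}$. When every band holds one group, $\Gamma=s$.

\textbf{Reparameterization and gradient dynamics.} We study two algorithms. A superscript $+$ denotes the next iterate.

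\begin{algo}[Weight normalization]\label{alg:wn}
Fix an integer $N\ge2$ and let $w_l=u_l^Nv_l$. Start from $u_l=\alpha$ and arbitrary unit vectors $v_l$. Repeat, for all $l$ in parallel,
\[
v_l^+=\frac{w_l+\lambda g_l(w)}{\norm{w_l+\lambda g_l(w)}},\qquad
w_l'=u_l^Nv_l^+,\qquad
u_l^+=u_l+\gamma Nu_l^{N-1}\ip{v_l^+}{g_l(w')}.
\]
If the denominator vanishes, keep $v_l$.
\end{algo}

This is a gradient step of size $\lambda/u_l^{2N}$ on $v_l$, a normalization, and a gradient step of size $\gamma$ on $u_l$. Algorithm~1 of \citet{li23} is the case $N=2$, $\lambda=1$.

\begin{algo}[Two layers, no normalization]\label{alg:be}
Let $w_l=u_lv_l$ and $\theta=(u,v)$. Start from $u_l=\alpha$ and $v_l=0$. Repeat the backward Euler step of gradient flow,
\[
\theta^+\in\arg\min_{\theta'}\Big\{\Loss(w(\theta'))+\frac1{2\gamma}\norm{\theta'-\theta}^2\Big\}.
\]
\end{algo}

To each algorithm we attach a scale $h$ and a speed function $\phi$:
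\[
\begin{array}{l|c|c}
 & h(u) & \phi(a)\\ \hline
\text{Algorithm~\ref{alg:wn}, }N=2 & \frac12\log(u/\alpha) & \log(1+2\gamma a)/(2\gamma)\\[2pt]
\text{Algorithm~\ref{alg:wn}, }N\ge3 & \frac1N\int_\alpha^u x^{1-N}dx & a\\[2pt]
\text{Algorithm~\ref{alg:be}} & \log(u/\alpha) & -\log(1-\gamma a)/\gamma
\end{array}
\]
Only arguments $0\le a\le1/(4\gamma)$ will arise in the algorithms. Beyond that range we keep $\phi(a)/a$ constant. Then $a/2\le\phi(a)\le2a$, and $\phi(a)\to a$ as $\gamma\to0$. We write $\Lambda=h(1)$, which tends to infinity as $\alpha\to0$.

\section{Analysis of the Small-Initialization Limit}

\subsection{Why Groups Do Not Shrink}

In a diagonal network, a coefficient with the wrong sign must shrink to the initialization scale before it can grow again. A group can turn instead. In Algorithm~\ref{alg:wn}, turning is governed by the following identity.

\begin{lemma}\label{lem:turn}
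Let $\Delta_l=w_l'-w_l$ and $\nu_l=\norm{w_l+\lambda g_l(w)}$. If $u_l>0$, then
\[
\ip{g_l(w)}{\Delta_l}=\frac1{2\lambda}\Big(1+\frac{\nu_l}{\norm{w_l}}\Big)\norm{\Delta_l}^2 .
\]
\end{lemma}

For the two-layer network, gradient flow conserves $J_l=u_l^2-\norm{v_l}^2$ \citep{du}. Backward Euler steps change it in one direction only. Write $\norm{v\wedge g}^2=\sum_{i<j}(v_ig_j-v_jg_i)^2$.

\begin{lemma}\label{lem:ratchet}
In Algorithm~\ref{alg:be}, let $\gamma\norm X\norm y\le1/4$ and $g=g_l(w^+)$. Then
\[
(1-\gamma^2\norm g^2)J_l^+=J_l+\gamma^2\norm{v_l\wedge g}^2,
\qquad
(1-\gamma^2\norm g^2)u_l^+=u_l+\gamma\ip{v_l}{g}.
\]
In particular, $J_l$ is nondecreasing and $u_l>\norm{v_l}$ at every step.
\end{lemma}

Since $u_l^2\ge J_l$, every turn leaves a permanent lower bound on $u_l$. The wedge pairs $g$ with the vector fields $v_ie_j-v_je_i$. Up to a scalar factor, these are the Lie brackets by which \citet{li23} proved non-commutativity. They are absent when $d=1$. To ensure that a turn takes place, we use a condition on the data.

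\begin{assumption}\label{as:rev}
For each $l$, no two nonzero vectors in the finite set $\{X_l^\top P_B^\perp y:B\subseteq[L]\}$ point in opposite directions.
\end{assumption}

\begin{lemma}\label{lem:generic}
If $d\ge2$, Assumption~\ref{as:gauss} implies Assumption~\ref{as:rev} almost surely.
\end{lemma}

\subsection{Cumulative Pursuit}

\begin{algo}[Cumulative pursuit]\label{alg:cp}
Start with clocks $\rho_l(0)=0$ and let
\[
A(\tau)=\{l:\rho_l(\tau)=1\},\qquad
\frac{d\rho_l}{d\tau}=\phi\big(\norm{X_l^\top P_{A(\tau)}^\perp y}\big).
\]
Group $l$ \emph{enters} when its clock reaches one, and is \emph{active} from then on.
\end{algo}

Active clocks stop, and the other clocks are linear between entries. The process is therefore uniquely defined and requires at most $L$ least squares fits.

\begin{theorem}\label{thm:limit}
Fix $X$ and $y$. Consider Algorithm~\ref{alg:wn}, or Algorithm~\ref{alg:be} under Assumption~\ref{as:rev}. Let $\tau>0$ be a time at which no group enters, and put $A=A(\tau)$ and $t_\alpha=\lfloor\tau\Lambda/\gamma\rfloor$. Suppose that $X_A$ has full column rank and $\gamma\le\gamma_0$, where $\gamma_0>0$ depends only on $N$, $L$ and upper bounds for $\norm X$, $\norm y$ and $1/\sigma_{\min}(X_A)$. For Algorithm~\ref{alg:wn}, suppose also that $\lambda\norm{X_A}^2<1$. Then the following hold as $\alpha\to0$.
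\begin{enumerate}
\item[(i)] We have $w(t_\alpha)\to\wh^A$, and $h(u_l(t_\alpha))/\Lambda\to\rho_l(\tau)$ for every $l$. For $l\notin A$, $\max_{t\le t_\alpha}\norm{w_l(t)}\to0$.
\item[(ii)] Suppose further that $X_A$ is square, that $\wh^A_l\neq0$ for all $l\in A$ and, for Algorithm~\ref{alg:wn}, that $\lambda\norm X^2<1$. Then $\sup_{t\ge t_\alpha}\norm{w(t)-\wh^A}\to0$.
\end{enumerate}
\end{theorem}

The theorem assumes neither sparsity nor incoherence, and it allows several groups to enter together. The depth affects only the time scale and the function $\phi$, which is close to the identity for small steps. Proofs are in Appendix~\ref{app:limit}.

\section{Sample Complexity of Gradient Descent}

We begin with the positive result. It replaces the factor $\kappa^2s^2$ of \citet{li23} by $\Gamma^2$.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as:gauss}, let $\delta\in(0,1/2)$ and suppose that
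\[
n\ge C\big(d\Gamma^2+s\log(L/\delta)\big),\qquad
\ws_{\min}\ge C\sigma\log(2s)\sqrt{\frac{d+\log(L/\delta)}n}.
\]
Run Algorithm~\ref{alg:wn} with $\lambda\le1/5$, or Algorithm~\ref{alg:be} with $d\ge2$. For each sufficiently small $\gamma$, with probability at least $1-\delta$, there is a nonempty open interval of $\tau$ on which $A(\tau)=S$ and
\[
\lim_{\alpha\to0}w(\lfloor\tau\Lambda/\gamma\rfloor)=\wh^S,
\qquad
\norm{\wh^S-\ws}^2\le C\sigma^2\,\frac{sd+\log(1/\delta)}n .
\]
In particular, recovery is exact when $\sigma=0$.
\end{theorem}

A small example shows where $\Gamma$ comes from. Take $d=1$, $\phi(a)=a$ and $X=[I,H/\sqrt n]$, where $H$ is a Hadamard matrix. Let $\ws_j=3^{-j}$ for $j\le s$, with $3\sqrt n+1<s\le n$, and let $\xi=0$. Until a false column enters, coordinate $j$ enters at time $3^j$. Between times $3^{j-1}$ and $3^j$, every Hadamard column has correlation at least $3^{-j}/(2\sqrt n)$ in absolute value with the residual. Each band therefore advances every false clock by at least $1/(3\sqrt n)$, and a false column enters before the signal is learned.

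Our main theorem shows that on Gaussian designs this effect destroys recovery.

\begin{theorem}\label{thm:lower}
Let $s_1,\dots,s_m$ be positive integers with sum $s\le L$, and let $\Gamma=\sum_k\sqrt{s_k}$. Suppose that
\[
n\le cp\qquad\text{and}\qquad n\log^2n\le c\,d\,\Gamma^2 .
\]
There is a signal $\ws$ with profile $(s_1,\dots,s_m)$ for which the following holds with probability at least $1-C/n$, under Assumption~\ref{as:gauss} with $\sigma=0$.

Run Algorithm~\ref{alg:wn} with any $N\ge2$ and $0<\lambda<\norm X^{-2}$, or Algorithm~\ref{alg:be} with $d\ge2$. For all sufficiently small $\gamma$, some true group $j\in S$ satisfies
\[
\lim_{\alpha\to0}\ \sup_{t\ge0}\norm{w_j(t)}=0 .
\]
Consequently, $\liminf_{\alpha\to0}\inf_{t\ge0}\norm{w(t)-\ws}\ge\ws_{\min}>0$.
\end{theorem}

The signal is chosen before the design, and the conclusion covers every stopping rule. The network does fit the data, but it does so with $n/d$ groups that do not contain the support.

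The global condition on $\lambda$ is needed only to cover all $t\ge0$. On every horizon $t=O(\Lambda/\gamma)$, Theorem~\ref{thm:limit}(i) gives the same failure when $\lambda\le c/(1+d^{-1}\log L)$. Indeed, a union bound gives $\max_{|A|\le q}\norm{X_A}^2\le C(1+d^{-1}\log L)$ with probability at least $1-e^{-n}$. For $d\ge\log L$, this step size is within a constant factor of the one in \citet{li23}.

\begin{corollary}\label{cor:quad}
Let $L=s^2$ and $\sigma=0$. For the algorithms of Theorem~\ref{thm:lower} with sufficiently small step sizes, consider the number of Gaussian samples needed to recover each signal with at most $s$ nonzero groups, with probability $0.9$, as $\alpha\to0$. For large $s$ it lies between
\[
c\,\frac{ds^2}{\log^2(ds)}\qquad\text{and}\qquad C\,ds^2 .
\]
\end{corollary}

This follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}, since $\Gamma\le s$ with equality for the profile $(1,\dots,1)$.

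For $\lambda=1$, the analysis of \citet{li23} keeps every false group below $\alpha$ until the true groups have been learned. This behavior also requires a quadratic number of samples.

\begin{proposition}\label{prop:one}
Assume the conditions of Theorem~\ref{thm:lower} for the profile $(1,\dots,1)$, and let $n\ge Csd$. Run Algorithm~\ref{alg:wn} with $N=2$ and $\lambda=1$. There is a signal with this profile for which the following holds with probability at least $1-C/n-2s/L$. For all small $\gamma$ and every $\varepsilon>0$, there are $l\notin S$, $j\in S$ and steps $t_\alpha$ such that $\norm{w_l(t_\alpha)}\ge\alpha^\varepsilon$ for small $\alpha$, while $\max_{t\le t_\alpha}\norm{w_j(t)}\to0$.
\end{proposition}

\textbf{Comparison with standard sparsity.} In the setting of Corollary~\ref{cor:quad}, the signal has at most $sd$ nonzero entries. Basis pursuit recovers it from $Csd\log s$ Gaussian samples \citep{foucart}. So does gradient flow on a diagonal network as $\alpha\to0$ \citep{woodworth,chou23}. When $d$ is at most polynomial in $s$, building the correct groups into the architecture therefore \emph{increases} the worst-case sample complexity by a factor of order at least $s/\log^3s$. Theorem~\ref{thm:lower} also covers Algorithm~\ref{alg:wn} with $d=1$, the damped form of the sparse regression method of \citet{li23}.

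\section{Discussion}

At small initialization, the grouped networks studied here perform forward selection with a memory of all past correlations. This is efficient when the nonzero groups have comparable sizes. With $m$ equally populated and well separated scales, it multiplies the sample complexity by $m$, up to logarithms. Matching the architecture to the structure of the signal is thus not enough to match an explicit penalty.

Three questions remain. First, our hard signals have widely separated bands, and the proof gives no explicit separation. Theorem~\ref{thm:upper} shows that a large dynamic range is unavoidable, but we do not know whether a constant ratio between bands suffices. Second, at $\lambda=1$ we have not excluded that later oscillations remove the false groups. Third, without normalization we treat only two layers and backward Euler steps. For exact gradient flow and forward Euler steps, one would have to rule out exceptional connections between saddles by another argument.

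\begin{thebibliography}{99}\small
\bibitem[Berthier(2023)]{berthier23} R.~Berthier. Incremental learning in diagonal linear networks. \emph{JMLR}, 2023.
\bibitem[Berthier and Pillaud-Vivien(2026)]{berthier26} R.~Berthier and L.~Pillaud-Vivien. Incremental learning in mirror flows. arXiv:2606.23198, 2026.
\bibitem[Chou et~al.(2023)]{chou23} H.-H.~Chou, J.~Maly and H.~Rauhut. More is less: inducing sparsity via overparameterization. \emph{Information and Inference}, 2023.
\bibitem[Chou et~al.(2024)]{chou24} H.-H.~Chou, H.~Rauhut and R.~Ward. Robust implicit regularization via weight normalization. \emph{Information and Inference}, 2024.
\bibitem[Du et~al.(2018)]{du} S.~Du, W.~Hu and J.~Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. \emph{NeurIPS}, 2018.
\bibitem[Eldar and Mishali(2009)]{eldar} Y.~Eldar and M.~Mishali. Robust recovery of signals from a structured union of subspaces. \emph{IEEE Trans. Inform. Theory}, 2009.
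\bibitem[Foucart and Rauhut(2013)]{foucart} S.~Foucart and H.~Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem[Hoeffding(1963)]{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{JASA}, 1963.
\bibitem[Kunin et~al.(2025)]{kunin} D.~Kunin et~al. Alternating gradient flows: a theory of feature learning in two-layer neural networks. \emph{NeurIPS}, 2025.
\bibitem[Li et~al.(2021)]{li21} Z.~Li, Y.~Luo and K.~Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. \emph{ICLR}, 2021.
\bibitem[Li et~al.(2022)]{li22} Z.~Li, T.~Wang, J.~Lee and S.~Arora. Implicit bias of gradient descent on reparametrized models: on equivalence to mirror descent. \emph{NeurIPS}, 2022.
\bibitem[Li et~al.(2023)]{li23} J.~Li, T.~V.~Nguyen, C.~Hegde and R.~K.~W.~Wong. Implicit regularization for group sparsity. \emph{ICLR}, 2023. arXiv:2301.12540.
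\bibitem[Matt and St\"oger(2025)]{matt} H.~Matt and D.~St\"oger. Linear regression with overparameterized linear neural networks: tight upper and lower bounds for implicit $\ell^1$-regularization. arXiv:2506.01143, 2025.
\bibitem[Pesme and Flammarion(2023)]{pesme} S.~Pesme and N.~Flammarion. Saddle-to-saddle dynamics in diagonal linear networks. \emph{NeurIPS}, 2023.
\bibitem[St\"oger and Zhu(2025)]{stoger} D.~St\"oger and Y.~Zhu. Non-convex matrix sensing: breaking the quadratic rank barrier in the sample complexity. \emph{COLT}, 2025.
\bibitem[Tropp and Gilbert(2007)]{tropp} J.~Tropp and A.~Gilbert. Signal recovery from random measurements via orthogonal matching pursuit. \emph{IEEE Trans. Inform. Theory}, 2007.
\bibitem[Va\v{s}kevi\v{c}ius et~al.(2019)]{vaskevicius} T.~Va\v{s}kevi\v{c}ius, V.~Kanade and P.~Rebeschini. Implicit regularization for optimal sparse recovery. \emph{NeurIPS}, 2019.
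\bibitem[Woodworth et~al.(2020)]{woodworth} B.~Woodworth et~al. Kernel and rich regimes in overparametrized models. \emph{COLT}, 2020.
\end{thebibliography}

\appendix

\section{Proofs for the Small-Initialization Limit}\label{app:limit}

\subsection{One-step identities and genericity}

\textbf{Proof of Lemma~\ref{lem:turn}.} Put $b=\norm{w_l}$ and $z=1-\ip{v_l}{v_l^+}$. We have $\lambda g_l=\nu_lv_l^+-bv_l$ and $\Delta_l=b(v_l^+-v_l)$. Hence $\lambda\ip{g_l}{\Delta_l}=b(\nu_l+b)z$ and $\norm{\Delta_l}^2=2b^2z$. \qed

\medskip
\textbf{Proof of Lemma~\ref{lem:ratchet}.} The definition of the step gives
\begin{equation}\label{eq:prox}
\Loss(w^+)+\frac1{2\gamma}\norm{\theta^+-\theta}^2\le\Loss(w).
\end{equation}
So $\norm r\le\norm y$ and $\gamma\norm g\le1/4$ at all steps. Dropping the index $l$, the optimality conditions are $u=u^+-\gamma\ip{v^+}g$ and $v=v^+-\gamma u^+g$. Eliminating $v^+$ gives the second identity. Squaring gives
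\begin{equation}\label{eq:J}
J^+-J=\norm{v^+-v}^2-(u^+-u)^2=\gamma^2\big(J^+\norm g^2+\norm{v^+\wedge g}^2\big).
\end{equation}
Since $v^+\wedge g=v\wedge g$, this is the first identity. The last assertion follows by induction. \qed

\medskip
\textbf{Proof of Lemma~\ref{lem:generic}.} Fix $B,B'$ and $l\notin B\cup B'$, and put $r=P_B^\perp y$ and $r'=P_{B'}^\perp y$. Rotate the coordinates of group $l$ so that $\ws_l$ is a multiple of $e_1$. Let $x_1,x_2$ be the first two columns of $X_l$. Then $x_2$ is independent of $(x_1,r,r')$.

Given all other variables, $\ip{x_1}{r'}$ is a nonzero polynomial in $x_1$ unless $r'$ vanishes identically. So we may assume that $r,r'\ne0$ and $\ip{x_1}{r'}\ne0$. If $X_l^\top(r+\mu r')=0$ with $\mu>0$, then $\mu$ is determined by $(x_1,r,r')$. Also $r+\mu r'\neq0$, because its inner product with $y$ is $\norm r^2+\mu\norm{r'}^2$. Thus $\ip{x_2}{r+\mu r'}=0$ has probability zero. \qed

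\subsection{The clock identity}

For the rest of this appendix, constants may depend on the data, the step sizes, $N$ and $\tau$, but not on $\alpha$. Choose $\bar\rho\in(0,1)$ larger than $\rho_l(\tau)$ for all $l\notin A$, and define $\beta$ by $h(\beta)=\bar\rho\Lambda$. When $h$ is logarithmic, $\beta=\alpha^{1-\bar\rho}$. When $N\ge3$, we have $\beta=O(\alpha)$ and $\Lambda=O(\alpha^{2-N})$. In all cases $\beta\to0$, and for Algorithm~\ref{alg:wn} also $\Lambda\beta^{2N}\to0$.

Let $t^*$ be the smaller of $t_\alpha$ and the first step at which $u_l>\beta$ for some $l\notin A$.

\begin{lemma}\label{lem:clock}
Under the hypotheses of Theorem~\ref{thm:limit}(i), the parameters are uniformly bounded up to step $t^*$. Uniformly in $t'\le t\le t^*$ and $l\in[L]$,
\begin{align}
\Loss(w(t))&\le\Loss(w(t'))+o(1),\label{eq:mono}\\
h(u_l(t))&=\gamma\sum_{i<t}\phi\big(\norm{g_l(w(i))}\big)+o(\Lambda).\label{eq:clock}
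\end{align}
\end{lemma}

\begin{proof}[Proof for Algorithm~\ref{alg:wn}]
\emph{Descent.} Suppose that $\Loss\le\frac12\norm y^2+1$, all $u_l$ are positive, and $u_l\le1$ outside $A$. Since $X_A$ is injective, all $u_l$ are at most a constant $R$. Choose $\gamma_0$ so that at such states $\gamma\norm{g_l}\le1/4$ and a magnitude step changes $u_l$ by at most $u_l/2$. Require also that $1/\gamma_0$ bounds the Hessian of $\Loss$ in $u$ on $[0,2R]^L$, for all unit directions.

Before $t^*$ we have $\norm{X\Delta}\le\norm{X_A}\norm\Delta+C\beta^N$. Lemma~\ref{lem:turn} and $\lambda\norm{X_A}^2<1$ give
\begin{equation}\label{eq:dir}
\Loss(w')=\Loss(w)-\ip g\Delta+\tfrac12\norm{X\Delta}^2
\le\Loss(w)-c\norm\Delta^2+C\beta^{2N}.
\end{equation}
The magnitude step gives $\Loss(w^+)\le\Loss(w')-\norm{u^+-u}^2/(2\gamma)$. The errors in \eqref{eq:dir} sum to $o(1)$, so by induction the assumed bounds persist up to $t^*$. This proves boundedness, \eqref{eq:mono}, and
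\begin{equation}\label{eq:sum}
\sum_{t<t^*}D_t^2\le C,\qquad\text{where } D_t=\norm\Delta+\norm{u^+-u}.
\end{equation}

\emph{Clocks.} Put $a_l=\ip{v_l^+}{g_l(w')}$. A change of variables gives
\[
h(u_l^+)-h(u_l)=\Phi(u_l,a_l),\qquad
\Phi(u,a)=\frac1N\int_0^{\gamma Na}(1+u^{N-2}x)^{1-N}dx .
\]
The function $\Phi$ is continuous and bounded on the relevant compact set, with $\Phi(u,0)=0$ and $\Phi(0,a)=\gamma\phi(a)$ for $a\ge0$. We claim that $\Phi(u_l,a_l)-\gamma\phi(\norm{g_l(w)})\to0$ uniformly as $D_t\to0$.

By compactness, it suffices to check a limit point of $(u,v,v^+)$ along which $D_t\to0$. There we have
\[
w'=w,\qquad u_l^{N-1}a_l=0,\qquad w_l+\lambda g_l=\nu_lv_l^+\ \text{ with }\nu_l\ge0 .
\]
If $u_l=0$, then $g_l=\norm{g_l}v_l^+$, so $a_l=\norm{g_l}$. If $u_l>0$, then $g_l$ is parallel to $v_l^+$ and $a_l=0$, so $g_l=0$. The difference vanishes in both cases. By \eqref{eq:sum}, only boundedly many steps have $D_t$ above any fixed positive number. This proves \eqref{eq:clock}.
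\end{proof}

\begin{proof}[Proof for Algorithm~\ref{alg:be}]
Take $\gamma_0$ small enough for Lemma~\ref{lem:ratchet}, and put $D_t=\norm{\theta^+-\theta}$. Then \eqref{eq:prox} gives \eqref{eq:mono} and $\sum_tD_t^2\le C$. By \eqref{eq:J}, each $J_l$ is bounded. Injectivity of $X_A$ bounds $w$ up to $t^*$, and $u_l^2\le J_l+\norm{w_l}$ then bounds the parameters.

Fix a group and drop its index. Let $x=v/u$, so that $\norm x<1$. Fix a small $\eta>0$, and then $\epsilon>0$ much smaller than $\eta$. Below, $O(1)$ and $O(\log\Lambda)$ may depend on $\eta$ and $\epsilon$. The constants $c_i$ and those in $O(\eta)$, $O(\sqrt\eta)$ and $O(\epsilon)$ do not.

\emph{Step 1: runs.} At a limit point of steps with $D_t\to0$, we have $u_kg_k=0$ for every group $k$. The residual there is $P_B^\perp y$ with $B=\{k:u_k\ne0\}$. Moreover, one step changes the gradient by at most $CD_t$. So time splits into $O(1)$ exceptional steps and $O(1)$ runs of consecutive steps. On each run, $\norm{g-\bar g}\le\epsilon$ for a fixed element $\bar g$ of the finite set in Assumption~\ref{as:rev}.

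\emph{Step 2: one run.} Call the steps of a run \emph{idle} if $\bar g=0$. Otherwise put $\omega=\ip x{\bar g}/\norm{\bar g}$. The update equations give
\[
\omega^+-\omega=\frac{\gamma\norm{\bar g}(1-\omega^2)}{1+\gamma\norm{\bar g}\omega}+O(\epsilon).
\]
Hence the run has three consecutive parts, each possibly empty: \emph{shrinking} steps with $\omega<-1+\eta$, then $O(1)$ intermediate steps, then \emph{growing} steps with $\omega\ge1-2\eta$. By Lemma~\ref{lem:ratchet},
\[
\log\frac{u^+}u=\gamma\phi(\norm g)+O(\eta)\ \text{ on idle and growing steps},\qquad
\log\frac{u^+}u\le-c_1<0\ \text{ on shrinking steps}.
\]

\emph{Step 3: there are few shrinking steps.} Removing the growing steps leaves $O(1)$ intervals. Let $[t_0,t_2]$ be one of them, and let its first shrinking step start at $t_1$. We claim that
\begin{equation}\label{eq:floor}
J(t_1)\ge c_2\,u(t')^2/\Lambda^2\quad\text{for some }t'\in[t_0,t_1].
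\end{equation}
This is clear if $\norm{x(t')}\le1/2$ for some such $t'$, which includes the case $t_0=0$.

Otherwise $x(t_0)$ is within $O(\sqrt\eta)$ of some $\bar g/\norm{\bar g}$, and $x(t_1)$ is within $O(\sqrt\eta)$ of some $-\bar g'/\norm{\bar g'}$. By Assumption~\ref{as:rev}, $v$ turns through an angle of at least $c_3>0$ in $O(\Lambda)$ steps. Each single turn is acute, because $\norm{v^+-v}\le u^+/4<\norm{v^+}$. Its sine is
\[
\frac{\gamma u^+\norm{v\wedge g}}{\norm v\norm{v^+}}\le\frac{4\gamma\norm{v\wedge g}}u .
\]
So some step has $\norm{v\wedge g}\ge c_4u/\Lambda$, and Lemma~\ref{lem:ratchet} gives \eqref{eq:floor}.

Since $u(t_2)^2\ge J(t_1)$, we obtain $\log u(t_2)\ge\log u(t')-O(\log\Lambda)$. By Step~2, the interval contains at most $O(\eta)(t_2-t_0)+O(\log\Lambda)$ shrinking steps. Summing over the intervals, the error in \eqref{eq:clock} is $O(\eta)\Lambda+O(\log\Lambda)$. As $\eta$ is arbitrary, the proof is complete.
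\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}

\emph{Part (i).} Regard $h(u_l(t))/\Lambda$ as a function of $\gamma t/\Lambda$. By \eqref{eq:clock} and the Arzel\`a--Ascoli theorem, every sequence $\alpha\to0$ has a subsequence along which $\gamma t^*/\Lambda\to\tau^*$ and these functions converge uniformly. The limits $\tilde\rho_l$ are continuous and nondecreasing. They are at most one, because $u_l$ is bounded.

The set $\{l:\tilde\rho_l=1\}$ increases with time. Consider an open interval on which it equals $B$. For $l\notin B$, $w_l\to0$ locally uniformly on this interval. For $l\in B$, the clock is constant, so \eqref{eq:clock} forces $g_l\to0$ in measure. Together these give $r\to P_B^\perp y$ in measure. Applying \eqref{eq:clock} again, $\tilde\rho_l$ has slope $\phi(\norm{X_l^\top P_B^\perp y})$ on the interval. Thus $\tilde\rho=\rho$ on $[0,\tau^*]$.

Outside $A$ the clocks $\rho_l$ stay strictly below $\bar\rho$, so $t^*=t_\alpha$ for small $\alpha$. This proves the statements about the clocks and about $l\notin A$. On an interval just before $\tau$, we have $r\to P_A^\perp y$ in measure. By \eqref{eq:mono}, $\limsup\Loss(w(t_\alpha))\le\Loss(\wh^A)$. Since the blocks outside $A$ vanish in the limit and $X_A$ is injective, $w(t_\alpha)\to\wh^A$.

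\emph{Part (ii).} In a small fixed ball around $\wh^A$, the magnitudes $u_l$ with $l\in A$ are bounded below. We claim that while $w(t)$ is in this ball,
\begin{equation}\label{eq:PL}
\Loss(w)-\Loss(w^+)\ge cD_t^2,\qquad \norm{r(w^+)}\le CD_t,\qquad \norm{w^+-w}\le CD_t .
\end{equation}
The first inequality is \eqref{eq:prox} for Algorithm~\ref{alg:be}. For Algorithm~\ref{alg:wn} it holds because $\lambda\norm X^2<1$ removes the error term in \eqref{eq:dir}. The third follows from boundedness of the parameters.

For the second, $X_A$ is invertible and the loss decreases, so it suffices to bound $g_l$ for $l\in A$, at either $w$ or $w^+$. In Algorithm~\ref{alg:be}, $D_t\ge\gamma u_l^+\norm{g_l(w^+)}$. In Algorithm~\ref{alg:wn}, the identity $\lambda g_l(w)=(\nu_l-u_l^N)v_l^+ +\Delta_l$ bounds the part of $g_l(w)$ orthogonal to $v_l^+$ by $\norm\Delta/\lambda$. The parallel part is at most $|a_l|+\norm X^2\norm\Delta\le CD_t$.

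By \eqref{eq:PL}, the loss decays geometrically and $w$ travels a total distance of at most $C\sqrt{\Loss(w(t_\alpha))}=o(1)$. So it never leaves the ball, and (ii) follows. \qed

\section{Proofs for the Sample Complexity}

In this appendix constants are absolute. We use Gaussian concentration for Lipschitz functions, together with the standard singular value bounds \citep[see][]{foucart}. For an $n\times k$ matrix with independent $N(0,1/n)$ entries, each of the events $\sigma_{\max}>1+\sqrt{k/n}+x$ and $\sigma_{\min}<1-\sqrt{k/n}-x$ has probability at most $e^{-nx^2/2}$.

\subsection{Proof of Theorem~\ref{thm:upper}}

Following the conditioning argument of \citet{tropp}, we run cumulative pursuit using only the groups in $S$. This run is independent of the other blocks of $X$. Write $\wh=\wh^S$. With probability at least $1-\delta/4$, all of the following hold: the singular values of $X_S$ lie in $[1/2,2]$; $\norm\xi\le2\sigma$; the stated bound on $\norm{\wh-\ws}$ is valid; and $\norm{\wh_j-\ws_j}\le\ws_{\min}/2$ for all $j\in S$. We condition on such a pair $(X_S,\xi)$.

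Let $I=S\setminus A(\tau)$. The residual is $\tilde r+P_S^\perp\xi$, where $\tilde r=P_{A(\tau)}^\perp X_S\wh$. For $j\in S$ put $g_j=X_j^\top\tilde r$. Then
\begin{equation}\label{eq:basic}
\norm{\tilde r}\ge\tfrac12\norm{\wh_I},\qquad
\norm{\tilde r}^2=\sum_{j\in I}\ip{g_j}{\wh_j},\qquad
\int\norm{g_j}\,d\tau\le2 .
\end{equation}
In particular, all of $S$ has entered by some finite time $T$, which we take to be the last entry time. List the numbers $\norm{\wh_j}$ in reverse order of entry as $b_1,\dots,b_s$, breaking ties arbitrarily, and put $\Sigma_i=b_1^2+\dots+b_i^2$. Dividing the middle identity in \eqref{eq:basic} by $\norm{\tilde r}$ or by $\norm{\tilde r}^2$ and integrating gives
\[
\int_0^T\norm{\tilde r}\,d\tau\le4\sum_i\frac{b_i}{\sqrt{\Sigma_i}},
\qquad
T\le8\sum_i\frac{b_i}{\Sigma_i}.
\]
Within a band, the $b_i$ differ by a factor of at most six. So the $a$-th member of a band in this list contributes at most $6/\sqrt a$ to the first sum. Hence $\int\norm{\tilde r}\le48\Gamma$.

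For the second sum, let $b=\min_ib_i$ and $B_i=b_1+\dots+b_i$. Since $\Sigma_i\ge\max\{bB_i,B_i^2/s\}$,
\[
T\le\frac8b+8\int_b^\infty\frac{dB}{\max\{bB,B^2/s\}}
=\frac{8(2+\log s)}b\le\frac{C\log(2s)}{\ws_{\min}} .
\]

Consider the seminorm $F(Z)=\int_0^T\norm{Z^\top\tilde r}\,d\tau$ on $n\times d$ matrices. For $l\notin S$, we have $\mathbb EF(X_l)\le48\Gamma\sqrt{d/n}$. The active sets are nested, so $\ip{\tilde r(\tau)}{\tilde r(\tau')}\ge0$. For any unit vectors $e(\tau)\in\R^d$, it follows that
\[
\Big\lVert\int\tilde r\,e^\top d\tau\Big\rVert_F
\le\Big\lVert\int\tilde r\,d\tau\Big\rVert
\le2\Big\lVert X_S^\top\int\tilde r\,d\tau\Big\rVert\le4\sqrt s .
\]
Thus $F$ is $4\sqrt s$-Lipschitz in Frobenius norm. With probability at least $1-\delta/4$, the clock of every $l\notin S$, computed along this run, is therefore at most
\[
2F(X_l)+2T\norm{X_l^\top P_S^\perp\xi}
\le C\Gamma\sqrt{\frac dn}+C\sqrt{\frac{s\log(L/\delta)}n}
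+CT\sigma\sqrt{\frac{d+\log(L/\delta)}n}<1 .
\]
So the unrestricted run agrees with the restricted run up to $T$, and $A(\tau)=S$ for a positive time afterwards. Outside an event of probability $\delta/4$, $\norm X$ and $\norm y$ obey deterministic bounds, which fix $\gamma_0$. Theorem~\ref{thm:limit}(i) and Lemma~\ref{lem:generic} finish the proof. \qed

\subsection{Every residual moves most clocks}

\begin{lemma}\label{lem:spread}
There is $c_0>0$ such that, if $n\le cp$, the following holds with probability at least $1-2e^{-p/2}$. For every $r\in\R^n$, at least $3L/4$ groups satisfy $\norm{X_l^\top r}\ge c_0\norm r/\sqrt q$.
\end{lemma}

\begin{proof}
Fix a unit vector $r'$. Since $\mathbb P(\chi_d^2\le xd)\le(ex)^{d/2}$, the probability that at least $L/8$ groups have $\norm{X_l^\top r'}\le2c_0/\sqrt q$ is at most $2^L(4ec_0^2)^{p/16}$. This is at most $e^{-p}$ for small $c_0$. Take a union bound over a $(c_0/9)$-net of the sphere, of size at most $(1+18/c_0)^n\le e^{p/2}$.

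With probability at least $1-e^{-p/2}$, we also have $\norm X\le3\sqrt{p/n}$. Then, whenever $\norm{r-r'}\le c_0/9$, at most $L/9$ groups have $\norm{X_l^\top(r-r')}>c_0/\sqrt q$. The triangle inequality gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We may assume $n\ge2$ and, by taking $c$ small, $L\ge8q$. We first choose the signal at random. Draw disjoint sets $S_1,\dots,S_m\subseteq[L]$ of sizes $s_1,\dots,s_m$ uniformly, and let $S$ be their union. Draw $b_j$ uniformly from $[1,2)$. All these choices are independent of each other and of $X$. For a large integer $M$, put
\[
\ws_j=2^{-kM}b_je_1\quad(j\in S_k),\qquad
y_k=\sum_{j\in S_k}b_jX_je_1,\qquad
y=\sum_k2^{-kM}y_k .
\]
This signal has the required profile.

\textbf{Step 1: a staged process.} Start all clocks at zero. In stage $k$, continue cumulative pursuit from the current clocks, with response $y_k$ and $\phi(a)=a$, until the residual $r=P_A^\perp y_k$ vanishes. Almost surely any $n$ columns of $X$ are independent, and the residual vanishes exactly when $S_k\subseteq A$ or $|A|\ge q$. Once $|A|\ge q$, nothing moves again.

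Almost surely, groups enter one at a time. To see this, fix $l$ and consider the process with the same responses in which $l$ is not allowed to enter. It is unchanged by the map $(X_l,b_l)\mapsto(aX_l,b_l/a)$, $a>0$, while the clock of $l$ computed along it is multiplied by $a$. If $l$ takes part in the first tie, this clock equals one at one of finitely many entry times. That happens for only finitely many $a$, so the event is null by Fubini's theorem. In particular, $|A|\le q$ throughout.

Call the staged process \emph{successful} if $S\subseteq A$ at its end. Steps 2--4 show that this has probability at most $C/n$. We may assume $s\le q$, since success is otherwise impossible.

Let $G_l=1-\rho_l$ be the \emph{gap} of group $l$. Let $\mu_k$ be the $\lceil L/2\rceil$-th smallest gap at the start of stage $k$, and let $\mu_{m+1}$ be its final value. These medians are nonincreasing. Put $\epsilon_0=n^{-2}$.

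\textbf{Step 2: the median gap stays above $\epsilon_0$.} Condition on the signal and fix $l\notin S$. Let $Y_l=\int\norm{X_l^\top r}\,d\tau$ along the process in which $l$ is not allowed to enter. If $l$ is inactive at the end of the real staged process, the two processes coincide and $G_l=1-Y_l$.

Condition on everything except $R=\sqrt n\norm{X_l}_F$, which has the $\chi_{nd}$ law. Then $Y_l$ is a fixed multiple of $R$. By Stirling's formula, the density of $\log R$ is at most $\sqrt{nd/\pi}\le n$. Hence
\[
\mathbb P(0<G_l<\epsilon_0\text{ at the end})
\le\mathbb P(1-\epsilon_0<Y_l<1)\le2n\epsilon_0=2/n .
\]
If $\mu_{m+1}<\epsilon_0$, then at least $L/2-q-s\ge L/4$ groups outside $S$ have such a gap. Markov's inequality gives
\begin{equation}\label{eq:median}
\mathbb P(\mu_{m+1}<\epsilon_0)\le8/n .
\end{equation}

\textbf{Step 3: true groups have typical gaps.} Let $Z_k$ count the groups in $S_k$ whose gap is at least $\mu_k$ at the start of stage $k$. Condition on $X$, the $b_j$ and $S_1,\dots,S_{k-1}$. This determines all gaps at that moment, while $S_k$ is a uniform subset of the groups not yet chosen. At least $L/2-s\ge L/4$ of those groups have gap at least $\mu_k$. So $Z_k$ is hypergeometric with conditional mean $\bar Z_k\ge s_k/4$.

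The bound of \citet{hoeffding} for sampling without replacement gives, conditionally,
\[
\mathbb E\exp\big(a(\bar Z_k-Z_k)/\sqrt{s_k}\big)\le e^{a^2/8}\qquad(a\in\R).
\]
Iterating over $k$, optimizing over $a$ and using $m\le\Gamma$, we obtain
\begin{equation}\label{eq:count}
\mathbb P\Big(\sum_k\frac{Z_k}{\sqrt{s_k}}<\frac\Gamma8\Big)
\le e^{-\Gamma^2/(32m)}\le e^{-\Gamma/32}\le\frac1n .
\end{equation}
The last inequality holds because the hypothesis says $\Gamma\ge c^{-1/2}\sqrt q\log n$.

\textbf{Step 4: the potential.} With probability at least $1-C/n$, neither event in \eqref{eq:median} and \eqref{eq:count} occurs, the conclusion of Lemma~\ref{lem:spread} holds, and $\norm{X_S}\le3$. Suppose that, on this event, the process is successful. Define
\[
\Psi=\frac1L\sum_{l=1}^L\log(G_l+\epsilon_0).
\]
It is nonincreasing, and its total decrease is at most $\log(1+1/\epsilon_0)\le3\log n$.

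Every group of $S_k$ is active at the end of stage $k$. Otherwise the stage would have ended with $|A|=q$, and the process would be stuck. Therefore
\[
\mu_kZ_k\le\int_{\text{stage }k}\sum_{j\in S_k}\norm{X_j^\top r}\,d\tau
\le3\sqrt{s_k}\int_{\text{stage }k}\norm r\,d\tau .
\]
Throughout stage $k$, at least $L/2$ groups have gap at most $\mu_k$. By Lemma~\ref{lem:spread}, at each instant at least $L/4$ of them move with speed at least $c_0\norm r/\sqrt q$. Since $\mu_k\ge\epsilon_0$,
\[
-\frac{d\Psi}{d\tau}\ge\frac{c_0\norm r}{4\sqrt q\,(\mu_k+\epsilon_0)}
\ge\frac{c_0\norm r}{8\sqrt q\,\mu_k}.
\]
The median cancels between the last two displays. So stage $k$ lowers $\Psi$ by at least $c_0Z_k/(24\sqrt{q\,s_k})$. Summing over $k$ gives
\[
\frac{c_0\Gamma}{192\sqrt q}\le3\log n ,
\]
which contradicts $\Gamma\ge c^{-1/2}\sqrt q\log n$ when $c$ is small. Hence, with probability at least $1-C/n$, the staged process ends with $|A|=q$ and $S\not\subseteq A$.

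\textbf{Step 5: from stages to a single signal.} Let $A$ be an active set with $|A|<q$, and let $k$ be the first index with $S_k\not\subseteq A$. As $M\to\infty$,
\[
2^{kM}P_A^\perp y\longrightarrow P_A^\perp y_k\ne0 .
\]
For $\phi(a)=a$, multiplying the residual by a positive number only changes the unit of time. The staged process has no ties. By induction over the entries, for all large $M$, cumulative pursuit on $y$ selects the same groups in the same order without ties, and its clocks at the entry times converge to the staged clocks.

Fix $M$ so that this agreement has probability at least $1-1/n$. By averaging, fix a realization of the signal for which failure without ties has probability at least $1-C/n$ over $X$. By the same continuity argument, the selected sets are unchanged when $\phi$ is the speed function of either algorithm and $\gamma$ is small enough.

\textbf{Step 6: the network.} The final matrix $X_A$ is square and invertible. Almost surely, every block $\wh^A_l$ with $l\in A$ is nonzero. Otherwise $y$ would lie in the range of some $X_B$ with $|B|<q$ and $S\not\subseteq B$. This has probability zero, because $y$ has a nondegenerate Gaussian law given $X_B$.

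Apply both parts of Theorem~\ref{thm:limit} at a time $\tau$ after the last entry, using Lemma~\ref{lem:generic} for Algorithm~\ref{alg:be}. Every $j\in S\setminus A$ satisfies $\sup_t\norm{w_j(t)}\to0$. \qed

\subsection{Proof of Proposition~\ref{prop:one}}

Use the random signal above with $S_k=\{j_k\}$. Since $s\le q$, an unsuccessful staged process has a first stage $K$ in which the entering group $l$ is not $j_K$. The later true groups are chosen uniformly from the remaining ones, so $l\in S$ has probability at most $s/(L-s)\le2s/L$. Fix $M$ and the signal as in Step~5, with $M\ge10$, and relabel so that $j_k=k$.

With the stated probability, cumulative pursuit admits $1,\dots,K-1$ and then $l\notin S$, at times $\tau_1<\dots<\tau_K$, and $\norm{X_S^\top X_S-I}\le0.1$. Put $\tau_0=0$. We show that the conclusions of Theorem~\ref{thm:limit}(i) hold for $\lambda=1$ at all non-entry times before $\tau_K$. The upper bound on $\lambda$ was used only in \eqref{eq:dir}, which we verify by induction over the entries. Before $\tau_1$ the active set is empty and the bound is vacuous.

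Suppose the claim holds before $\tau_k$, where $k<K$, and take $A=\{1,\dots,k\}$. At a time in $(\tau_{k-1},\tau_k)$, the residual satisfies $\norm r\le1.1\norm{\ws_k}$ for small $\alpha$. From then until $t^*$, and as long as $\norm r\le1.2\norm{\ws_k}$, we have $\norm{w-\ws}\le1.3\norm{\ws_k}$. For $j\le k$ this gives
\[
\norm{w_j}\le2.3\norm{\ws_j},\qquad
\norm{w_j+g_j-\ws_j}\le0.13\norm{\ws_k}+o(1).
\]
Thus $\nu_j\ge\norm{w_j}/3$, and Lemma~\ref{lem:turn} yields $\ip g\Delta\ge\frac23\norm{\Delta_A}^2$. On the other hand, $\frac12\norm{X\Delta}^2\le0.6\norm{\Delta_A}^2+O(\beta^4)$. This is \eqref{eq:dir}. It also keeps $\norm r$ below $1.2\norm{\ws_k}$, which completes the induction.

Finally, take $\tau<\tau_K$ so close to $\tau_K$ that $2(1-\rho_l(\tau))<\varepsilon$. Then $\norm{w_l(t_\alpha)}=\alpha^{2(1-\rho_l(\tau))+o(1)}\ge\alpha^\varepsilon$ for small $\alpha$. The true group $K$ is still inactive, so $\max_{t\le t_\alpha}\norm{w_K(t)}\to0$. \qed

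\end{document}
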